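\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\us}{\mathrm{u}}
\newcommand{\vs}{\mathrm{v}}
\newcommand{\ds}{\mathrm{d}}
\newcommand{\V}{V_\gamma}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{A Short Proof of the Hamilton--Jacobi Characterization of the Discounted Reach-Avoid Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Gong, and Herbert characterize the discounted infinite-horizon reach-avoid value function as the unique viscosity solution of a Hamilton--Jacobi--Isaacs variational inequality. We give a short, self-contained proof for compact input sets, bounded Lipschitz data, and every positive discount rate. Freezing the target and constraint terms for a time $h$ shows that the value function solves a clipped difference equation up to an error $O(h)$. This one estimate yields both the viscosity property and uniqueness, with no case analysis over the obstacles and no separate comparison theorem. Our Hamiltonian has the order $\min_u\max_d$, which matches the information pattern of the game. The original statement prints $\max_d\min_u$. We recover that statement under Isaacs' condition, show by example that it can fail otherwise, and identify the unique solution of the printed equation in general.
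\end{abstract}

\section{INTRODUCTION}

In a reach-avoid (RA) game, a controller tries to bring a system to a target without leaving a constraint set, and a disturbance opposes it. Hamilton--Jacobi (HJ) reachability studies the game through a value function, which is computed by solving a Hamilton--Jacobi--Isaacs variational inequality (HJI-VI) with two obstacles. The computation is justified by a theorem saying that the value function is the only viscosity solution of the HJI-VI. For the discounted infinite-horizon game, this is the central result of Li, Gong, and Herbert \cite[Thm.~3]{LGH}.

Proofs of such theorems usually follow the plan of \cite{ES,BCD}, which has two independent parts. The first assumes that a viscosity inequality fails and contradicts the dynamic programming principle (DPP). The second proves a comparison theorem for the equation. With two obstacles, each part splits into cases: the proof in \cite{LGH} has four in the first part and three in the second. The authors of \cite{Fisac} treat the finite-horizon game with the same four cases and quote uniqueness from earlier work. A more general finite-horizon problem, with unbounded data, is solved in \cite{GRA}, where the comparison theorem rests on a cone-of-dependence argument. For discounted problems with one obstacle, see \cite{Akametalu} and the recent paper \cite{ElHajj}, which also adapts \cite{BCD}.

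Here both parts are replaced by consequences of a single estimate,
\begin{equation*}
\V=\max\{c,\min\{\ell,A_h\V\}\}+O(h),
\end{equation*}
where $\V$ is the value function, $\ell$ and $c$ describe the target and the constraint, and $A_h$ is a difference quotient along the game. Under the boundedness and Lipschitz assumptions of \cite{LGH}, our contributions are as follows.
\begin{enumerate}
\item We derive this estimate by freezing the obstacles for one time step. Letting $h\to0$ gives both viscosity inequalities, without asking which obstacle is active.
\item We deduce uniqueness among all continuous functions from the same estimate. No localization at infinity and no convergence analysis of maximum points is needed.
\item We correct the order of the minimum and maximum in the Hamiltonian of \cite{LGH}. The correction has no effect under Isaacs' condition. Without that condition the printed statement can fail.
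\end{enumerate}
The proof invokes no theorem about viscosity solutions or differential games. The classical ideas on which it draws are credited in Remark~\ref{rem:credit}.

Section~\ref{sec:background} fixes the setting, Section~\ref{sec:main} contains the whole proof, and Section~\ref{sec:example} gives the counterexample. The Appendix, which the proof does not use, recovers the DPP and the contraction theorem of \cite{LGH}.

\section{BACKGROUND}\label{sec:background}

\subsection{Dynamic System}

Let $\U$ and $\D$ be nonempty compact subsets of Euclidean spaces. Let $f\colon\R^n\times\U\times\D\to\R^n$ be continuous, with
\begin{equation}\label{eq:f}
|f|\le M,\qquad |f(x,u,d)-f(y,u,d)|\le L|x-y|.
\end{equation}
Write $\mathbb U$ and $\mathbb D$ for the sets of measurable signals on $[0,\infty)$ with values in $\U$ and $\D$. The solution of
\begin{equation*}
\dot\xi(t)=f(\xi(t),\us(t),\ds(t)),\qquad \xi(0)=x,
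\end{equation*}
is denoted by $\xi_x^{\us,\ds}$, or by $\xi_x$ when the signals are understood. Note that $|\xi_x(t)-x|\le Mt$.

\begin{definition}[Non-anticipative Strategies \cite{EK}]\label{def:strategy}
A map $\lambda\colon\mathbb U\to\mathbb D$ belongs to $\Lambda$ if, for every $t\ge0$, the equality $\us=\hat\us$ a.e.\ on $[0,t]$ implies $\lambda[\us]=\lambda[\hat\us]$ a.e.\ on $[0,t]$.
\end{definition}

The formula in \cite[Def.~1]{LGH} has $[0,\infty)$ in place of $[0,t]$. We read it as this standard definition.

For a bounded payoff $\Psi\colon\mathbb U\times\mathbb D\to\R$, set
\begin{equation*}
\val[\Psi]:=\sup_{\lambda\in\Lambda}\inf_{\us\in\mathbb U}\Psi(\us,\lambda[\us]).
\end{equation*}
This operation is monotone in $\Psi$, and
\begin{equation}\label{eq:commute}
\val[g(\Psi)]=g(\val[\Psi])
\end{equation}
for every continuous nondecreasing $g\colon\R\to\R$. In particular, $|\val[\Psi]-\val[\Psi']|\le\sup|\Psi-\Psi'|$.

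\subsection{The Variational Inequality}

Fix $\gamma>0$ and bounded Lipschitz functions $\ell,c\colon\R^n\to\R$. The target is $\{\ell<0\}$ and the constraint set is $\{c<0\}$. The HJI-VI is
\begin{equation}\label{eq:VI}
\max\bigl\{\min\{H(x,Dw)-\gamma w,\ \ell-w\},\ c-w\bigr\}=0,
\end{equation}
where
\begin{equation}\label{eq:H}
H(x,p):=\min_{u\in\U}\max_{d\in\D}\,p\cdot f(x,u,d).
\end{equation}

We handle both obstacles through the clipping map
\begin{equation*}
m(a,b,r):=\max\{a,\min\{b,r\}\},
\end{equation*}
with no assumption that $a\le b$. It has two elementary properties.
\begin{itemize}
\item[(M1)] It is nondecreasing in each argument, and $m(a,b,r)-v=m(a-v,b-v,r-v)$. Hence it is $1$-Lipschitz for the maximum norm.
\item[(M2)] Its sign ($-$, $0$, or $+$) depends only on the signs of its three arguments.
\end{itemize}
The left side of \eqref{eq:VI} is $m(c-w,\ell-w,H-\gamma w)$. By (M2) and (M1), it has the sign of $G(x,Dw)-w$, where
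\begin{equation*}
G(x,p):=m\bigl(c(x),\ell(x),H(x,p)/\gamma\bigr).
\end{equation*}
The usual viscosity inequalities for \eqref{eq:VI}, which are those used in \cite{LGH}, therefore take the following form.

\begin{definition}[Viscosity Solution]\label{def:visc}
A function $w\colon\R^n\to\R$ is a \emph{subsolution} ($\sigma=1$) or a \emph{supersolution} ($\sigma=-1$) of \eqref{eq:VI} if $\sigma w$ is upper semicontinuous and
\begin{equation*}
\sigma\bigl(w(x)-G(x,D\varphi(x))\bigr)\le0
\end{equation*}
whenever $\varphi\in C^1(\R^n)$ and $\sigma(w-\varphi)$ has a local maximum at $x$. A \emph{viscosity solution} is a function that is both.
\end{definition}

\section{THE DISCOUNTED RA VALUE FUNCTION}\label{sec:main}

\subsection{Definition and Properties}

\begin{definition}[RA Value Function \cite{LGH}]
Along $\xi_x^{\us,\ds}$, put $\ell_t:=e^{-\gamma t}\ell(\xi_x(t))$ and $c_t:=e^{-\gamma t}c(\xi_x(t))$. The payoff and the value function are
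\begin{align}
J_x(\us,\ds)&:=\inf_{t\ge0}\max\Bigl\{\ell_t,\ \sup_{0\le s\le t}c_s\Bigr\},\label{eq:J}\\
\V(x)&:=\val[J_x].\notag
\end{align}
\end{definition}

Fix $\alpha\in(0,1]$ with $\alpha L\le\gamma$. Since $\ell$ and $c$ are bounded and Lipschitz, there is $K>0$ such that, for all $x,y$,
\begin{equation}\label{eq:holder}
|\ell(x)-\ell(y)|,\ |c(x)-c(y)|\le K|x-y|^\alpha.
\end{equation}

\begin{proposition}[Boundedness and Continuity]\label{prop:cont}
$\V$ is bounded and $|\V(x)-\V(y)|\le K|x-y|^\alpha$. In particular, $\V$ is Lipschitz if $L\le\gamma$.
\end{proposition}

\begin{proof}
Boundedness is inherited from $\ell$ and $c$. By Gronwall's inequality, moving the initial state from $x$ to $y$ changes $\ell_t$ and $c_t$ by at most $e^{-\gamma t}K(e^{Lt}|x-y|)^\alpha\le K|x-y|^\alpha$. Suprema and infima preserve this bound.
\end{proof}

\subsection{Hamilton--Jacobi Characterization of $\V$}

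For $h>0$ and continuous $w$, define the difference quotient
\begin{equation*}
A_hw(x):=\frac{\val[w(\xi_x(h))]-w(x)}{e^{\gamma h}-1}.
\end{equation*}
Below, $C$ denotes constants that depend only on $\gamma,M,L,\ell$, and $c$.

\begin{lemma}[Clipped Difference Equation]\label{lem:diff}
For all $x\in\R^n$ and $h>0$,
\begin{equation*}
\bigl|\V(x)-m\bigl(c(x),\ell(x),A_h\V(x)\bigr)\bigr|\le Ch.
\end{equation*}
\end{lemma}

\begin{proof}
Let $J':=J_{\xi_x(h)}(\us(h+\cdot),\ds(h+\cdot))$ be the payoff of the play restarted at time $h$. We first check that
\begin{equation}\label{eq:tower}
\val[J']=\val[\V(\xi_x(h))]=:E.
\end{equation}
Let $\oplus$ denote concatenation of signals at time $h$. Fix $\lambda\in\Lambda$, and write $y=\xi_x^{\us,\lambda[\us]}(h)$, which depends only on $\us|_{[0,h]}$. For fixed $\us$, the map $\vs\mapsto\lambda[\us\oplus\vs](h+\cdot)$ belongs to $\Lambda$. So, against $\lambda$, the infimum of $J'$ over the controls $\us\oplus\vs$ is at most $\V(y)$. This gives ``$\le$''. For ``$\ge$'', let $\varepsilon>0$ and choose for each state $z$ a strategy $\lambda_z$ that guarantees $J_z\ge\V(z)-\varepsilon$. Then $\us\mapsto\lambda[\us]\oplus\lambda_y[\us(h+\cdot)]$ belongs to $\Lambda$ and guarantees $J'\ge\V(y)-\varepsilon$.

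Now freeze the obstacles: in \eqref{eq:J}, replace $c_t$ and $\ell_t$ for $t<h$ by the constants $a=c(x)+\theta$ and $b=\ell(x)+\theta$. The infimum over $t<h$ becomes $\max\{a,b\}$, and the infimum over $t\ge h$ becomes $\max\{a,e^{-\gamma h}J'\}$. The frozen payoff is thus $m(a,b,e^{-\gamma h}J')$. By \eqref{eq:commute} and \eqref{eq:tower}, its value is $m(a,b,e^{-\gamma h}E)$.

For $t<h$, both $|c_t-c(x)|$ and $|\ell_t-\ell(x)|$ are at most $Ch$. Hence the frozen payoff is at most $J_x$ when $\theta=-Ch$ and at least $J_x$ when $\theta=Ch$. By continuity in $\theta$, some $|\theta|\le Ch$ gives
\begin{equation*}
\V(x)=m(a,b,e^{-\gamma h}E).
\end{equation*}
Finally,
\begin{equation*}
A_h\V(x)-\V(x)=\frac{e^{-\gamma h}E-\V(x)}{1-e^{-\gamma h}}
\end{equation*}
has the sign of $e^{-\gamma h}E-\V(x)$. So (M1) and (M2) give $\V(x)=m(a,b,A_h\V(x))$. By (M1), setting $\theta=0$ changes the right side by at most $Ch$.
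\end{proof}

Testing this equation gives the viscosity inequalities, even at points of approximate contact.

\begin{lemma}[Approximate Contact]\label{lem:contact}
Let $\sigma=\pm1$, $h>0$, $x\in\R^n$, and $\varphi\in C^1(\R^n)$. Let $B$ be the closed ball of radius $Mh$ about $x$, and put $p=D\varphi(x)$ and $\omega=\max_B|D\varphi-p|$. If
\begin{equation*}
\sigma(\V-\varphi)\le\sigma(\V-\varphi)(x)+h^2\quad\text{on }B,
\end{equation*}
then $\sigma\bigl(\V(x)-G(x,p)\bigr)\le C(h+h|p|+\omega)$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:integral}
\val\Bigl[\int_0^h p\cdot f(x,\us(t),\ds(t))\,dt\Bigr]=hH(x,p).
\end{equation}
A constant control attaining the minimum in \eqref{eq:H} gives ``$\le$''. For ``$\ge$'', fix $\varepsilon>0$ and a dense sequence $(d_i)$ in $\D$, and answer $\us(t)$ with the first $d_i$ such that $p\cdot f(x,\us(t),d_i)>H(x,p)-\varepsilon$. This rule produces a measurable signal and is non-anticipative.

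By the chain rule and \eqref{eq:f}, the increment $\varphi(\xi_x(h))-\varphi(x)$ differs from the integral in \eqref{eq:integral} by at most $hM(\omega+Lh|p|)$. Since $|H(x,p)|\le M|p|$ and $1/\gamma-h\le h/(e^{\gamma h}-1)\le1/\gamma$, we obtain
\begin{equation*}
|A_h\varphi(x)-H(x,p)/\gamma|\le C(h|p|+\omega).
\end{equation*}
As $\xi_x(h)\in B$, the hypothesis and the monotonicity of $\val$ give
\begin{equation*}
\sigma\bigl(A_h\V(x)-A_h\varphi(x)\bigr)\le h^2/(e^{\gamma h}-1)\le h/\gamma.
\end{equation*}
Insert the last two displays into Lemma~\ref{lem:diff} and use (M1).
\end{proof}

\begin{theorem}[Unique Viscosity Solution]\label{th:main}
Let $\U,\D$ be nonempty and compact, let $f$ be continuous and satisfy \eqref{eq:f}, let $\ell,c$ be bounded and Lipschitz, and let $\gamma>0$. Then $\V$ is the unique viscosity solution of \eqref{eq:VI} with Hamiltonian \eqref{eq:H}. Moreover, every bounded subsolution is at most $\V$, and every bounded supersolution is at least $\V$.
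\end{theorem}

\begin{proof}
\emph{Existence.} $\V$ is continuous by Proposition~\ref{prop:cont}. If $\sigma(\V-\varphi)$ has a local maximum at $x$, then Lemma~\ref{lem:contact} applies for all small $h$. Letting $h\to0$ gives the inequality in Definition~\ref{def:visc}.

\emph{Uniqueness.} Fix $\rho>0$ and let
\begin{equation*}
k(z):=K(|z|^2+\rho^2)^{\alpha/2}.
\end{equation*}
Then $k(z)\ge K|z|^\alpha$ and $|z||Dk(z)|\le\alpha k(z)$, and both $Dk$ and $D^2k$ are bounded. For $p=\pm Dk(x-y)$, the choice $\alpha L\le\gamma$ gives
\begin{equation*}
|H(x,p)-H(y,p)|\le L|x-y||p|\le\gamma k(x-y).
\end{equation*}
With \eqref{eq:holder} and (M1), this yields
\begin{equation}\label{eq:absorb}
|G(x,p)-G(y,p)|\le k(x-y).
\end{equation}

Let $w$ be a bounded subsolution ($\sigma=1$) or supersolution ($\sigma=-1$), and put
\begin{equation*}
\Phi(x,y):=\sigma\bigl(w(y)-\V(x)\bigr)-k(x-y).
\end{equation*}
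Then $S:=\sup\Phi$ is finite. Each $\Phi(x,\cdot)$ attains its maximum, since it is upper semicontinuous and tends to $-\infty$ at infinity. Given $h>0$, we can therefore choose $x,y$ such that $\Phi(x,y)\ge S-h^2$ and $y$ maximizes $\Phi(x,\cdot)$. Put $p=-\sigma Dk(x-y)$.

Definition~\ref{def:visc}, applied at $y$ with the test function $\sigma k(x-\cdot)$, gives
\begin{equation*}
\sigma\bigl(w(y)-G(y,p)\bigr)\le0.
\end{equation*}
Since $\Phi(\cdot,y)\le\Phi(x,y)+h^2$, Lemma~\ref{lem:contact} applies at $x$ with the sign $-\sigma$ and $\varphi=-\sigma k(\cdot-y)$. It gives
\begin{equation*}
\sigma\bigl(G(x,p)-\V(x)\bigr)\le C_\rho h,
\end{equation*}
where $C_\rho$ is independent of $x,y,h$ because $Dk$ and $D^2k$ are bounded. Adding these inequalities and using \eqref{eq:absorb}, we get
\begin{equation*}
S-h^2\le\Phi(x,y)\le C_\rho h.
\end{equation*}
Hence $S\le0$. On the diagonal this says $\sigma(w-\V)\le K\rho^\alpha$, and $\rho$ is arbitrary. Thus $\sigma(w-\V)\le0$.

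It remains to note that every viscosity solution $w$ is bounded. Given $x$ and $\sigma=\pm1$, maximize $\sigma w-j|\cdot-x|^2$ over the closed unit ball about $x$. For large $j$ a maximizer $z$ is interior, so Definition~\ref{def:visc} gives $\sigma w(x)\le\sigma w(z)\le\sup|G|$. Finally, $\sup|G|\le\max\{\|c\|_\infty,\|\ell\|_\infty\}$.
\end{proof}

\begin{remark}[Comparison with the Standard Proof]
Three steps of the usual argument have been removed.
\begin{enumerate}
\item \emph{The cases.} Once the obstacles are frozen, they act on the payoff through a fixed monotone map, which commutes with $\val$. Properties (M1) and (M2) then do the work of the seven cases in \cite{LGH}.
\item \emph{Localization.} A comparison theorem applies two viscosity inequalities at an exact maximum of a function of $(x,y)$. On $\R^n$ such a maximum need not exist, so one normally adds a second penalty and removes it later \cite[Ch.~II]{BCD}. (The appendix of \cite{LGH} asserts that a maximum exists without that penalty, although its auxiliary function is bounded on the diagonal.) Lemma~\ref{lem:contact} needs only an approximate maximum in $x$.
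\item \emph{Control of the maximum points.} With a quadratic penalty one must show that $|x-y|^2/\varepsilon\to0$ at the maximum points. By \eqref{eq:absorb}, our penalty absorbs the error that it creates, however far apart $x$ and $y$ are.
\end{enumerate}
\end{remark}

\begin{remark}[Origin of the Ingredients]\label{rem:credit}
The strategy constructions behind \eqref{eq:tower} and \eqref{eq:integral} are essentially those of Evans and Souganidis \cite{ES}. Passing to the limit in a monotone, consistent equation is the method of Barles and Souganidis \cite{BS}. Our uniqueness argument still doubles the variables. It follows the error estimates of \cite{CL,CDI}, in which a viscosity solution is compared with the solution of a difference equation; here $\V$ itself plays the second role. The exponent condition $\alpha L\le\gamma$ and the treatment of a stopping problem as an ordinary HJ equation are classical \cite[Ch.~III]{BCD}, as are H\"older penalties in regularity theory \cite{IL}. Discrete min--max equations for two obstacles appear in \cite{CLM}. What we add is the freezing argument of Lemma~\ref{lem:diff} and its use for both halves of the RA theorem.
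\end{remark}

\subsection{The Order of the Players}

The Hamiltonian printed in \cite[Thm.~3]{LGH} is
\begin{equation*}
H^-(x,p):=\max_{d\in\D}\min_{u\in\U}\,p\cdot f(x,u,d).
\end{equation*}
As in the finite-horizon theory \cite{ES,Fisac}, it belongs to the game in which the controller uses a non-anticipative strategy $\mu\colon\mathbb D\to\mathbb U$. Put
\begin{equation*}
\val^-[\Psi]:=\inf_\mu\sup_{\ds\in\mathbb D}\Psi(\mu[\ds],\ds),\qquad \V^-(x):=\val^-[J_x].
\end{equation*}

\begin{corollary}[The Printed Equation]\label{cor:printed}
Under the assumptions of Theorem~\ref{th:main}, $\V^-$ is the unique viscosity solution of \eqref{eq:VI} with $H^-$ in place of $H$. If Isaacs' condition $H=H^-$ holds, then $\V=\V^-$, and \cite[Thm.~3]{LGH} holds as printed.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{th:main} uses $\val$ only through monotonicity, \eqref{eq:commute}, \eqref{eq:tower}, and \eqref{eq:integral}. The first two hold for $\val^-$ by its definition. The map $\Psi\mapsto-\val^-[-\Psi]$ is $\val$ with the players exchanged, and the proof of \eqref{eq:tower} did not use the form of $J$. Applying \eqref{eq:tower} to $-J$ and \eqref{eq:integral} to $-p$ in the exchanged game gives these identities for $\val^-$, $\V^-$, and $H^-$. The last assertion follows from uniqueness.
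\end{proof}

Isaacs' condition holds whenever $f=f_1(x,u)+f_2(x,d)$, which covers both examples in \cite{LGH}.

\section{AN EXAMPLE}\label{sec:example}

We show that $\V$ need not solve the equation with $H^-$, even for convex input sets. Take $n=1$, $\gamma=1$, $\U=\D=[0,1]$, and
\begin{equation*}
f=(u-d)^2-\tfrac14,\qquad \ell(x)=m(-1,1,x),\qquad c\equiv-1.
\end{equation*}
These data satisfy all the assumptions of \cite{LGH}. Since $\ell\ge-1$, the payoff is $J_x=\inf_t e^{-t}\ell(\xi_x(t))$. Taking $t=0$ and $t\to\infty$ shows that $J_x\le\min\{\ell(x),0\}$.

Suppose the disturbance plays $1$ when $\us(t)\le\frac12$ and $0$ otherwise. Then $f\ge0$, so $\ell(\xi_x(t))\ge\ell(x)$ and $J_x\ge\min\{\ell(x),0\}$. Therefore $\V=\min\{\ell,0\}$. The same computation applies if \cite[Def.~1]{LGH} is read literally.

Near $x=-\frac18$ we have $\V(x)=x$, while $H^-(x,1)=-\frac14$. With $H^-$, the left side of \eqref{eq:VI} at this point is
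\begin{equation*}
\max\bigl\{\min\{-\tfrac14+\tfrac18,\ 0\},\ -\tfrac78\bigr\}=-\tfrac18.
\end{equation*}
So $\V$ is not a subsolution of the printed equation. With $H(x,1)=0$, the same expression vanishes, as Theorem~\ref{th:main} requires.

\section{CONCLUSIONS}

For bounded Lipschitz data and any positive discount rate, one clipped difference equation shows both that the RA value function solves the HJI-VI with the $\min_u\max_d$ Hamiltonian and that no other function does. The same proof covers the opposite information pattern, and the two values agree under Isaacs' condition. We have not addressed the stabilize-avoid construction of \cite{LGH} or the identification of $\{\V<0\}$ with the RA set. The latter is a separate question, whose finite-horizon analogue can fail without a convexity hypothesis \cite{LevelSet}.

\appendix[The Bellman Operator]

Under the assumptions of Theorem~\ref{th:main}, we recover \cite[Thms.~2 and~4]{LGH}. Fix $h>0$. Along a trajectory from $x$, set
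\begin{align*}
\Gamma(r):=\min\Bigl\{&\min_{t\le h}\max\bigl\{\ell_t,\max_{s\le t}c_s\bigr\},\\
&\max\bigl\{e^{-\gamma h}r,\max_{s\le h}c_s\bigr\}\Bigr\}.
\end{align*}
The Bellman operator of \cite{LGH} is $B_h[w](x):=\val[\Gamma(w(\xi_x(h)))]$, which we consider on bounded functions $w$. The map $\Gamma$ is nondecreasing, is $e^{-\gamma h}$-Lipschitz, and depends only on the play on $[0,h]$. Splitting \eqref{eq:J} at time $h$ gives $J_x=\Gamma(J')$.

Neither concatenation in the proof of \eqref{eq:tower} changes $\Gamma$. The first therefore bounds the infimum of $\Gamma(J')$ over the controls $\us\oplus\vs$ by $\Gamma(\V(y))$. The second guarantees $\Gamma(J')\ge\Gamma(\V(y))-\varepsilon$. Hence $\V=B_h[\V]$, which is the DPP. The Lipschitz bound on $\Gamma$ gives
\begin{equation*}
\|B_h[w_1]-B_h[w_2]\|_\infty\le e^{-\gamma h}\|w_1-w_2\|_\infty.
\end{equation*}
Taking $w_2=\V$ shows that $\V$ is the only bounded fixed point of $B_h$, and that $B_h[w]\to\V$ uniformly as $h\to\infty$ for every bounded $w$.

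\end{document}
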